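# ON THE PRICE OF A SMALL BIAS IN ESTIMATING DECREASING DENSITIES

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent observations from a decreasing density on $[a,a+L]$ bounded by $H$. Put $S=\log(HL+1)$ and assume $S\ge1.3$, $n\ge39S$. Birgé's histogram has maximal $\mathbb L^1$ risk and maximal $\mathbb L^1$ bias of order $(S/n)^{1/3}$. We ask how much of this bias can be removed, allowing estimators of either sign. If the bias may not exceed $(S/n)^r$, with $r$ fixed, the minimax risk has exact order

$$(S/n)^{1/3}\log^{1/3}(n/S)\ \text{ for } \tfrac13<r<\tfrac23,\qquad (S/n)^{1/3}\log^{4/3}(n/S)\ \text{ for } r>\tfrac23 .$$

As $n/S\to\infty$, a bias at most $\varepsilon\le(S/n)^{1/3}$ is compatible with uniform consistency if and only if $\log(1/\varepsilon)=o((n/S)^{1/4})$. The price in standard deviation is much higher. When $\varepsilon=o((S/n)^{1/3})$, the maximal integrated standard deviation of any estimator with bias at most $\varepsilon$ is at least $(1+o(1))(2S/9n\varepsilon)^{1/2}$. This constant is sharp as $S\to\infty$.

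## 1. Introduction

The risk of estimators of a decreasing density, without smoothness assumptions, has been studied by Birgé (1987a, 1987b, 1989) and more recently by Devroye and Hamdan (2022) and Baraud, Halconruy and Maillard (2022), among others. Much less is known about the bias, beyond the observation of Rosenblatt (1956) that density estimators are biased. The histogram of Birgé (1987b) makes the question concrete. Its geometric bins keep the bias uniformly small over the class, and their number is chosen to balance that bias against a random term. We examine how far any estimator can depart from this balance.

Let $\Theta$ be the class of decreasing densities on $[a,a+L]$ bounded by $H$. Throughout the paper,

$$S=\log(HL+1)\ge1.3,\qquad N=n/S\ge39,\qquad \rho=N^{-1/3}.$$

An estimator $\hat f$ is a jointly measurable real function of $x$ and the sample, with finite risk. It need not be a density. Its risk, bias and integrated standard deviation at $f$ are

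$$R(\hat f,f)=\mathbb E_f\int|\hat f-f|,\qquad \int|\mathbb E_f\hat f-f|,\qquad W(\hat f,f)=\int(\operatorname{Var}_f\hat f)^{1/2}.$$

Let $R_n(S,\varepsilon)$ and $W_n(S,\varepsilon)$ be the infima of $\sup_\Theta R$ and $\sup_\Theta W$ over the estimators whose bias is at most $\varepsilon$ on all of $\Theta$. The unconstrained minimax bound of Birgé (1987a) gives

$$R_n(S,\varepsilon)\ge0.195\rho. \tag{1.1}$$

Inequalities (2.5) and (2.6) of Birgé (1987b) amount to $W_n^2(S,\varepsilon)\le(1+o(1))S/(n\varepsilon)$ as $\varepsilon\to0$, and his risk bound comes from adding $\varepsilon$ to the square root. We first show that this method can be improved only in the constant:

$$W_n^2(S,\varepsilon)\ge\Big(\frac29+o(1)\Big)\frac S{n\varepsilon}\qquad\text{when }\varepsilon/\rho\to0, \tag{1.2}$$

with equality if also $S\to\infty$.

Our main result is that the risk itself obeys a different law. For $0<\varepsilon\le\rho$ put

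$$K=1+\log(\rho/\varepsilon).$$

Then

$$R_n(S,\varepsilon)\asymp\rho K^{1/3}\qquad\text{if }\rho^2\log(1/\rho)\le\varepsilon\le\rho, \tag{1.3}$$

$$R_n(S,\varepsilon)\asymp\min(1,\rho K^{4/3})\qquad\text{if }\varepsilon\le\rho^{2+\eta}. \tag{1.4}$$

The constants are universal in (1.3) and depend only on $\eta>0$ in (1.4). Thus no estimator which attains the minimax rate has a maximal bias of smaller order than the histogram. On the other hand, a bias $(S/n)^{100}$ costs only a logarithmic factor. The power of the logarithm jumps at $\varepsilon=(S/n)^{2/3}$.

The growth of the variance under a bias constraint is a classical subject; see Doss and Sethuraman (1989), Liu and Brown (1993), Low (1995) and Derumigny and Schmidt-Hieber (2023a). Our proof of (1.2) uses their idea of an information inequality. For absolute error, the closest work is Derumigny and Schmidt-Hieber (2023b). For pointwise estimation of a Hölder function in white noise, they show that a bias of at most the minimax order forces a mean absolute deviation of at least that order. Their bound does not grow when the bias decreases, and they point out that it is much weaker than its counterpart for the variance. In the present model, (1.3) and (1.4) give the true growth.

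Several tools are borrowed. Unbiased estimation of an approximating polynomial is familiar for nonsmooth functionals [Lepski, Nemirovski and Spokoiny (1999), Wu and Yang (2016)]. Here the function to be approximated is the identity, and the aim is to make the coefficients small. Propagation of smallness for analytic functions has served in other estimation problems, for example in Polyanskiy, Suresh and Wu (2017).

Monotonicity enters in two ways. It allows the density to be bracketed by its averages on neighbouring bins, which gives the upper bounds. It also allows jumps of unknown size, which give the lower bounds.

The letters $c,C$ denote positive universal constants which may change from line to line.

## 2. Bias and standard deviation

We work in the variable $y=\log(1+H(x-a))$, in which geometric bins have equal lengths. Transforming estimators as densities preserves the risk, the bias and $W$. The class $\Theta$ becomes

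$$\mathcal P=\{p\text{ density on }[0,S]:\ e^{-y}p(y)\text{ is nonincreasing and at most }1\},$$

and the observations become $Y_1,\dots,Y_n$. If $p$ is extended by zero, its distributional derivative is

$$p'=p\,dy+p(0^+)\delta_0-\mathfrak m, \tag{2.1}$$

where $\mathfrak m$ is a positive measure of mass $1+p(0^+)\le2$. Hence

$$p\le2,\qquad\int|p(y+t)-p(y)|\,dy\le4|t|. \tag{2.2}$$

This is the form in which we use Birgé's bias bound.

**THEOREM 1.** *Along any sequence $(n,S,\varepsilon)$ with $S\ge1.3$, $N\ge39$ and $\varepsilon/\rho\to0$,*

$$\liminf N\varepsilon\,W_n^2(S,\varepsilon)\ge2/9.$$

*If moreover $S\to\infty$, the limit exists and equals $2/9$.*

**PROOF.** We begin with the upper bound. Change variables with $SH$ in place of $H$. The interval then has length $S'\le S+\log S$, and $p(0^+)\le1/S$. Use the kernel estimator with kernel $h^{-1}(1-|t|/h)_+$, restricted to this interval. It is the average of the regular histogram over the origin of its grid [Scott (1985)].

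Its pointwise bias is $g*p'$, where $g$ is odd, supported by $[-h,h]$, and $\int|g|=h/3$. By (2.2), $\int|g*p|\le Ch^2$. So (2.1) bounds the bias by $(1+2/S)h/3+Ch^2$. The Cauchy–Schwarz inequality gives $W^2\le2S'/(3nh)$, and we can take $h\sim3\varepsilon$.

For the lower bound, let $\hat p$ have bias at most $\varepsilon$ and maximal integrated standard deviation $W$. We may suppose that $N\varepsilon W^2$ is bounded. Fix a small $\delta>0$ and put $B=\varepsilon/\delta^3$, so that $B\to0$ and $NB^3\to0$.

Cut $\lfloor S/B\rfloor$ blocks of length $B$ from $[0,S]$. On a block, with its left end as origin, let

$$h_t(u)=u-B1_{\{u>t\}},\qquad0\le t\le B.$$

A choice of $t$ in each block defines a function $h$, which we set to zero outside the blocks. For small $B$, the density proportional to $e^h$ belongs to $\mathcal P$.

Draw all these parameters independently and uniformly. Then draw a block, and a point $u$ in it, uniformly. Write $\mathbb E'$ for the average over these draws. Let $t_0$ be the parameter of the chosen block and $p_t$ the density obtained on replacing $t_0$ by $t$. Put

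$$\psi(t)=S[\mathbb E_t\hat p(u)-p_t(u)],\qquad v=S\,[NB\operatorname{Var}_{t_0}\hat p(u)]^{1/2}.$$

Our assumptions give

$$\mathbb E'\int_0^1\frac{|\psi(Bx)|}B\,dx\le\delta^3+o(1),\qquad \mathbb E'v\le(1+o(1))(NB)^{1/2}W. \tag{2.3}$$

We linearize $\psi$. We have $p_t=p_{t_0}e^{h_t-h_{t_0}}/Z_t$ with $Z_t=1+O(B^2/S)$. Under $p_{t_0}$, the function $g_t=p_t/p_{t_0}-1$ has mean zero and variance $O(B^3/S)$. By orthogonality, $\prod_i(1+g_t(Y_i))$ differs from $1+\sum_ig_t(Y_i)$ by $O(NB^3)$ in $\mathbb L^2$. The function

$$k(y)=\sum_i\mathbb E_{t_0}[\hat p(u)-\mathbb E_{t_0}\hat p(u)\mid Y_i=y]$$

satisfies $\int kp_{t_0}=0$ and $\int k^2p_{t_0}\le n\operatorname{Var}_{t_0}\hat p(u)$. The linear term contributes $\ell(t)/Z_t$ to $S\,\mathbb E_t\hat p(u)$, where

$$\ell(t)=S\int kp_{t_0}(e^{h_t-h_{t_0}}-1),\qquad \ell(t_0)=0,\qquad\ell'(t)=(1+O(B))Bk(t).$$

Also, $Sp_t(u)=h_t(u)+O(B^2)$ up to a term independent of $t$. Therefore, uniformly,

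$$\psi(Bx)/B=\chi(x)+o(1)(1+v),\qquad\chi(x)=\text{const}+\ell(Bx)/B+1_{\{x<u/B\}}.$$

The function $\chi$ has one jump, of size 1. Its derivative elsewhere satisfies $\int_0^1\chi'^2\le(1+o(1))v^2$.

Put $I=\int_0^1|\chi|$. By (2.3), $\mathbb E'I\le\delta^3+o(1)$. With probability at least $1-3\delta-o(1)$ we therefore have both $I\le\delta^2$ and $\delta\le u/B\le1-\delta$. On this event, $|\chi|\le\delta$ somewhere on each side of the jump. The absolute values of the two limits at the jump add up to at least 1. Integrating the derivative of $|\chi|^{3/2}$, as in Sz.-Nagy (1941), gives

$$2^{-1/2}-2\delta^{3/2}\le\tfrac32\int|\chi|^{1/2}|\chi'|\le(\tfrac32+o(1))I^{1/2}v.$$

By Hölder's inequality, $[\mathbb E'(I^{1/3}v^{2/3})]^3\le\mathbb E'I\,(\mathbb E'v)^2$. With (2.3), this yields

$$\liminf N\varepsilon W^2\ge\tfrac49(1-3\delta)^3(2^{-1/2}-2\delta^{3/2})^2.$$

Now let $\delta\to0$. □

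## 3. Estimators with very small bias

We shall estimate the average of the density over a very short window. One half of the sample brackets this average by means of longer bins on either side. The other half supplies a correction with small first absolute moment.

Auxiliary randomization is harmless, since conditioning on the data preserves the bias and does not increase the risk. Replace each observation, with probability $1/2$, by a uniform variable on $[0,S]$. The new density $q=(p+1/S)/2$ belongs to $\mathcal P$ and is at least $1/(2S)$. It suffices to estimate $q$, at the cost of a factor 2. Form two independent subsamples of size $\nu=\lfloor n/2\rfloor\ge2n/5$.

Fix $0<w\le\rho$ and an integer $M\ge1$. Put

$$k=8^M,\qquad h_m=2^m\rho\quad(0\le m\le M),\qquad\gamma=h_M=k^{1/3}\rho,\qquad\alpha=1/100,$$

and assume $\gamma\le1$. Our target at $y$ is

$$\theta=\theta(y)=w^{-1}\int_y^{y+w}q.$$

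By (2.2), $\int|\theta-q|\le2w$. Let $X$ be the number of points of the second subsample in $[y,y+w]$. The *raw estimate* $X/(\nu w)$ is unbiased for $\theta$ and has mean absolute error at most $2\theta$.

We use the raw estimate for $y\notin[\gamma,S-2\gamma]$, which adds at most $C\gamma$ to the risk. From now on $y\in[\gamma,S-2\gamma]$.

Let $\lambda=\log\theta$. Let $u_m$ and $v_m$ be the logarithms of the averages of $q$ on $[y-h_m,y]$ and on $[y+w,y+w+h_m]$. Monotonicity gives

$$v_m-2h_m\le\lambda\le u_m+2h_m. \tag{3.1}$$

Estimate these averages by the corresponding histogram heights from the first subsample, raised to $1/(2S)$ when they are smaller. Call the logarithms $\hat u_m,\hat v_m$, and define

$$z=\hat u_0,\qquad\sigma_m=|\hat u_m-z|+|\hat v_m-z|+3h_m,\qquad\sigma=\sum_{m=0}^M\sigma_m\ge3\gamma.$$

For the analysis we also need

$$\xi_m=|\hat u_m-u_m|\vee|\hat v_m-v_m|,\qquad d_m=(\xi_m-h_m)_+,\qquad D=\max_m8^md_m/h_m.$$

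By (3.1),

$$|\lambda-z|\le\sigma_m+d_m,\qquad0\le m\le M. \tag{3.2}$$

**LEMMA 1.** *We have $\mathbb P(D>x)\le Ce^{-x/5}$ for $x\ge0$, $\mathbb P(d_M>0)\le4e^{-k/10}$, and*

$$\int_\gamma^{S-2\gamma}\theta\,\|\sigma\wedge1\|_4\,dy\le C\gamma,$$

*where the norm is that of $\mathbb L^4(\mathbb P)$ and an empty range contributes zero.*

**PROOF.** Let $U$ be binomial with mean $\mu\ge\mu_0>0$. By Chernoff's bound, $\log((U\vee\mu_0)/\mu)>x$ has probability at most $e^{-\mu x^2/2}$. The event $\log((U\vee\mu_0)/\mu)<-x$ is empty unless $\mu>\mu_0e^x$. In that case its probability is at most

$$\exp[-\mu(1-e^{-x}-xe^{-x})]\le\exp[-\mu_0(e^x-1-x)]\le e^{-\mu_0x^2/2}.$$

Take $\mu_0=\nu h_m/(2S)\ge Nh_m/5$. Since $Nh_m^3=8^m$,

$$\mathbb P(\xi_m>xh_m)\le4\exp(-8^mx^2/10).$$

The first two assertions follow, and so does $\|\xi_m\|_4\le Ch_m$.

For positive $A,A'$ we have $A(1\wedge|\log(A/A')|)\le2|A-A'|$. By (2.2), therefore,

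$$\int\theta\,(1\wedge|u_m-\lambda|)\,dy\le2\int|\theta-e^{u_m}|\,dy\le Ch_m,$$

and likewise for $v_m$. Finally,

$$\sigma\le\sum_m\big(|u_m-\lambda|+|v_m-\lambda|+2|u_0-\lambda|+2\xi_m+2\xi_0+3h_m\big)$$

and $\sum_m(h_m+h_0)\le3\gamma$. □

When $\sigma>\alpha$ we again use the raw estimate. When $\sigma\le\alpha$, put

$$t_m=\alpha8^m/\sigma\ge1,\qquad J=t_M,\qquad Q(t)=\sigma_m|t|\quad\text{for }t_{m-1}<|t|\le t_m,$$

with $t_{-1}=0$ and $Q(0)=0$.

The next lemma is the source of the two exponents. Its first part is the discrete Markov argument of Ehlich and Zeller (1964). Its second part is a weighted Bernstein inequality of the kind studied by Nevai and Totik (1986).

**LEMMA 2.** *There is a finitely supported signed measure $\mu$ such that*

$$\int P\,d\mu=P(1)-P(0)\quad\text{for all polynomials }P\text{ of degree at most }k. \tag{3.3}$$

*It can be chosen to have either of the following properties:*

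(A) *it is supported by the integers in $[0,J]$, and $\int d|\mu|\le Ck\sigma$;*

(B) *it is supported by $[-J,J]$, and $\int e^Qd|\mu|\le C\sigma$.*

**PROOF.** We use the bipolar theorem in finite dimension. If $g>0$ and a linear form is bounded by $A$ on $\{P:|P|\le g\text{ on }E\}$, then the form is represented by a finitely supported measure on $E$ with $\int g\,d|\mu|\le2A$.

(A) Let $j=\lfloor J\rfloor\ge J/2$ and suppose $|P|\le1$ on $\{0,\dots,j\}$. In the supremum norm on $[0,j]$ we have $\|P\|\le1+\|P'\|/2$, and Markov's inequality states that $\|P'\|\le2k^2\|P\|/j$. If $j\ge2k^2$, it follows that $\|P\|\le2$ and

$$|P(1)-P(0)|\le4k^2/j\le Ck\sigma.$$

If $j<2k^2$, the same bound is trivial.

(B) Suppose $|P|\le e^Q$ on $[-J,J]$ and put $\ell=\log^+|P|$. Since $Q\le\alpha k$, Chebyshev's extremal inequality gives $\ell(t)\le\alpha k+k\log(2|t|/J)$ for $|t|>J$. Hence $\ell\le8\alpha$ on $[-8t_0,8t_0]$, and

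$$\int_{|t|>t_0}\frac{\ell(t)}{t^2}\,dt\le2\log8\sum_m\sigma_m+\frac{Ck}J\le\frac C{t_0}.$$

For nonreal $\zeta$, the Poisson inequality gives

$$\log|P(\zeta)|\le\frac{|\operatorname{Im}\zeta|}\pi\int\frac{\ell(t)}{|t-\zeta|^2}\,dt.$$

Splitting the integral at $|t|=8t_0$ shows that $|P|\le C$ on the disc $|\zeta|\le2t_0$. Cauchy's estimate then yields $|P(1)-P(0)|\le C/t_0\le C\sigma$. □

The measure depends only on finitely many counts, so its choice raises no question of measurability.

We next need nonnegative variables $Z_t$, independent of the first subsample, with $\mathbb EZ_t=\theta^t$. In case (A), take

$$Z_t=w^{-t}\frac{X(X-1)\cdots(X-t+1)}{\nu(\nu-1)\cdots(\nu-t+1)}.$$

This is legitimate because $J\le k/(300\gamma)=N\gamma^2/300\le\nu$.

In case (B) we use inverse sampling. Imagine the second subsample continued indefinitely, its points arriving at the times of an independent Poisson process of rate 1. Let $j_0=\lceil k/(20\gamma)\rceil\ge15J$, and let $G$ be the time of the $j_0$th arrival in $[y,y+w]$. Then $w\theta G$ has the gamma law with shape $j_0$, and we take

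$$Z_t=(wG)^{-t}\,\Gamma(j_0)/\Gamma(j_0-t).$$

These variables are observable on the event $\{X\ge j_0\}$.

Put $z'=z+\sigma$ in case (A) and $z'=z$ in case (B), and define

$$T=e^{z'}\Big(1+\int Z_te^{-tz'}d\mu(t)\Big).$$

When $\sigma\le\alpha$, our estimate is $T$ in case (A) and $T1_{\{X\ge j_0\}}$ in case (B).

**THEOREM 2.** *For $S\ge1.3$, $N\ge39$ and $0<\varepsilon\le\rho$,*

$$R_n(S,\varepsilon)\le C\min(1,\rho K^{4/3}).$$

*If moreover $\varepsilon\ge\rho^2\log(1/\rho)$, then $R_n(S,\varepsilon)\le C\rho K^{1/3}$.*

**PROOF.** Let $\kappa=k$ in case (A) and $\kappa=1$ in case (B). Write $\mathbb E_2$ for expectation given the first subsample. Suppose $\sigma\le\alpha$ and put $s=\lambda-z'$.

We have $t_md_m\le\alpha D$. By (3.2), on the support of $\mu$ we have $st\le\alpha D$ in case (A) and $st\le Q(t)+\alpha D$ in case (B). In both cases,

$$\int e^{st}d|\mu|(t)\le C\kappa\sigma e^{\alpha D},\qquad|s|\le2\sigma+d_0\le\sigma(2+D). \tag{3.4}$$

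Since $Z_t\ge0$ and $e^{z'}=\theta e^{-s}$,

$$\mathbb E_2|T-\theta|\le|e^{z'}-\theta|+e^{z'}\int e^{st}d|\mu|\le C\kappa\theta\sigma(1+D)e^{2\alpha D}. \tag{3.5}$$

By Lemma 1, $(1+D)e^{2\alpha D}$ is bounded in $\mathbb L^4$.

We turn to the bias. If $d_M=0$, then $|s|\le2\sigma$. Let $\Delta(t)$ be the difference between $e^{st}$ and its Taylor polynomial of degree $k$ in $t$. For $|t|\le J$,

$$|\Delta(t)|\le|st|\frac{(2\alpha k)^k}{k!}e^{2\alpha k}\le|st|e^{-2k}.$$

By (3.3),

$$|\mathbb E_2T-\theta|=e^{z'}\Big|\int\Delta\,d\mu-\Delta(1)\Big|\le C\theta\sigma e^{-k}.$$

By (3.5) and Hölder's inequality, the event $\{d_M>0\}$ contributes at most $Ck\theta\|\sigma\wedge1\|_4e^{-k/20}$ to the bias. On $\{\sigma>\alpha\}$, the raw estimate is conditionally unbiased and its conditional mean absolute error is at most $C\theta(\sigma\wedge1)$.

It remains to account for the indicator in case (B). Here we assume

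$$w\ge k^{2/3}\rho^2. \tag{3.6}$$

Then $\mathbb EX\ge Nw/5\ge k/(5\gamma)$, and Chernoff's bound gives $\mathbb P(X<j_0)\le e^{-k/(20\gamma)}$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$,

$$\frac{\mathbb EZ_t^2}{\theta^{2t}}=\frac{\Gamma(j_0)\Gamma(j_0-2t)}{\Gamma(j_0-t)^2}\le e^{3J^2/j_0}\le e^{k/(1500\gamma)}.$$

The Cauchy–Schwarz inequality and (3.4) now give

$$\mathbb E_2\big[|T|1_{\{X<j_0\}}\big]\le C\theta e^{2\alpha D}e^{-k/(50\gamma)}\le C\theta e^{2\alpha D}\gamma e^{-k/100}.$$

Take expectations, integrate over $y$ and apply Lemma 1. Uniformly on $\mathcal P$, the resulting estimator of $p$ satisfies

$$\text{risk}\le C\kappa\gamma,\qquad\text{bias}\le C_1(w+\gamma e^{-k/100}),$$

with a universal $C_1\ge1$.

Choose $w=\varepsilon/(2C_1)$ and the least $M\ge1$ for which $k^{1/3}e^{-k/100}\le w/\rho$. Then $k\le CK$ and the bias is at most $\varepsilon$. Case (A) gives the risk bound $C\rho K^{4/3}$.

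If $\varepsilon\ge\rho^2\log(1/\rho)$, then $K\le1+\log(1/\rho)$. Condition (3.6) therefore holds once $\rho$ is below a universal constant, and case (B) gives $C\rho K^{1/3}$.

Finally, the raw estimate used at every $y$ has bias at most $\varepsilon$ and bounded risk. This accounts for the minimum with 1. It also covers the cases where $\gamma>1$ or $\rho$ is not small. □

## 4. Lower bounds for the risk

Let $\hat p$ have maximal bias at most $\varepsilon$ and maximal risk $V<\infty$. Put

$$B=\rho K^{1/3},\qquad\text{so that }NB^3=K.$$

Assume for now that $B\le1/10$, and fix $w$ with $1\le B/w\le e^{3K}$.

Cut $m=\lfloor S/(3B)\rfloor\ge S/(4B)$ blocks of length $3B$ from $[0,S]$. For $y$ in the middle third of a block, consider the perturbation

$$\sigma\varphi+\tau1_I,\qquad\varphi(u)=\frac{u-y+B}B\,1_{[y-B,y)}(u),\qquad I=[y,y+w).$$

The parameters range over the triangle $\mathcal T=\{0\le\tau\le\sigma\le B\}$. Thus $\sigma$ is the size of a jump, and $\tau$ determines how the jump is shared between the two ends of $I$. If $h$ is the sum of one such perturbation in each block, then $h\ge0$, $h(0)=0$ and $h(u)-u$ is nonincreasing. The density proportional to $e^h$ therefore belongs to $\mathcal P$.

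Once a block, a point $y$ and the perturbations of the other blocks are fixed, we write $p_{\sigma,\tau}$ for this density and put

$$T=\frac{\int_I\hat p}{\int_Ip_{0,0}},\qquad\theta(\sigma,\tau)=\frac{\int_Ip_{\sigma,\tau}}{\int_Ip_{0,0}},\qquad\Phi(\sigma,\tau)=\mathbb E_{\sigma,\tau}T-\theta(\sigma,\tau).$$

**LEMMA 3.** *For any probability $\pi$ on $\mathcal T$, these choices can be made so that*

$$\mathbb E_{0,0}|T-1|\le CV,\qquad\int|\Phi|\,d\pi\le C\varepsilon B/w,$$

*and $\mathbb E_{\sigma,\tau}|T-\theta(\sigma,\tau)|\le CVB/w$ at the vertices $(B,0)$ and $(B,B)$.*

**PROOF.** Independently in each block, draw $y$ uniformly in the middle third. Independently of $y$, draw $(\sigma,\tau)$ from the equal mixture of $\pi$ and the point masses at the three vertices. Then select a block uniformly.

Given the mixture component used in the selected block, the risk restricted to that block has mean at most $4V/m$. The bias restricted to it has mean at most $4\varepsilon/m$. For the component $(0,0)$, the density does not depend on $y$, and each point lies in $I$ with probability at most $w/B$. In that case the risk restricted to $I$ has mean at most $4Vw/(mB)$.

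Since $\int_Ip_{0,0}\ge e^{-B}w/S$, the four required bounds hold on average. By Markov's inequality they hold simultaneously for some choice, with larger constants. □

We now let the parameters be complex. On the selected block, $p_{0,0}$ equals a constant $\kappa/S$ with $e^{-B}\le\kappa\le1$. Put $U=\sum\varphi(Y_i)$ and $X=\sum1_I(Y_i)$, and define

$$Z=1+\frac\kappa S\Big[\int(e^{\sigma\varphi}-1)+w(e^\tau-1)\Big],\qquad G(\sigma,\tau)=Z^{-n}\,\mathbb E_{0,0}\big[(T-1)e^{\sigma U+\tau X}\big].$$

On $\mathcal T$ we have

$$\theta=e^\tau/Z,\qquad\Phi=G+1-\theta.$$

For complex $|\sigma|\le B$ and $|\tau|\le1$, we have $|Z-1|<1/2$. Since $U$ and $X$ are bounded, these formulas extend $\theta$, $G$ and $\Phi$ holomorphically to that set. Taylor expansion gives

$$|\theta-e^\tau|\le CB(|\sigma|+|\tau|), \tag{4.1}$$

$$n\log Z=\kappa N(\sigma B/2+\tau w)+O\big(NB|\sigma|^2+Nw|\tau|^2\big). \tag{4.2}$$

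**LEMMA 4.** *If $|\sigma-B/2|\le B/2$, $|\tau|\le1$ and $\operatorname{Re}\tau\le\operatorname{Re}\sigma$, then*

$$|G(\sigma,\tau)|\le CV\exp\Big\{C_2K\frac{\operatorname{Re}\sigma}B+CNw\big(|\tau|^2+(\operatorname{Re}\tau)_-\big)\Big\},$$

*where $C_2$ is universal and $x_-=\max(-x,0)$.*

**PROOF.** For real parameters let

$$A(\sigma,\tau)=\mathbb E_{0,0}\big[|T-1|\,e^{\sigma(U-\kappa NB/2)+\tau(X-\kappa Nw)}\big].$$

This function is log-convex by Hölder's inequality, and $A(0,0)\le CV$. At the other two vertices of $\mathcal T$, Lemma 3 and (4.2) give

$$A\le Ce^{CK}(VB/w+B)\le Ve^{CK}.$$

Here we used $B/w\le e^{3K}$ and $B\le CK^{1/3}V$, which follows from (1.1). Consequently $A(\sigma,\tau)\le CVe^{CK\sigma/B}$ on $\mathcal T$. For $\tau<0$, the inequality $X\ge0$ gives $A(\sigma,\tau)\le e^{Nw|\tau|}A(\sigma,0)$.

By (4.2),

$$|G|\le A(\operatorname{Re}\sigma,\operatorname{Re}\tau)\exp(CNB|\sigma|^2+CNw|\tau|^2).$$

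On the given disc $|\sigma|^2\le B\operatorname{Re}\sigma$, which completes the proof. □

The last tool is a standard form of Harnack's inequality.

**LEMMA 5.** *There is $c_0>0$ such that every holomorphic $F$ with $|F|\le1$ on the unit disc satisfies*

$$\log|F(z)|\le c_0(1-|z|)\int_{-1/2}^{1/2}\log|F(t)|\,dt.$$

**PROOF.** We may assume $F\not\equiv0$ and treat its Blaschke factors and its zero-free factor separately. Let $u$ be minus the logarithm of the modulus of the factor considered.

For the zero-free factor, Harnack's inequality gives $u(z)\ge(1-|z|)u(0)/2$, and $u(t)\le3u(0)$ for $|t|\le1/2$.

For a Blaschke factor with zero $\zeta$,

$$u(z)\ge\frac{(1-|\zeta|^2)(1-|z|^2)}{2|1-\bar\zeta z|^2}\ge\frac{(1-|\zeta|)(1-|z|)}8.$$

On the other hand,

$$u(t)=\tfrac12\log\big[1+(1-|\zeta|^2)(1-t^2)/|t-\zeta|^2\big]$$

has integral at most $C(1-|\zeta|)$ over $[-1/2,1/2]$, as one sees by separating $|\zeta|\le3/4$ from $|\zeta|>3/4$. □

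**THEOREM 3.** *Let $S\ge1.3$, $N\ge39$ and $0<\varepsilon\le\rho$.*

(i) *We have $R_n(S,\varepsilon)\ge c\min(1,\rho K^{1/3})$.*

(ii) *For each $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, such that $R_n(S,\varepsilon)\ge c_\eta\min(1,\rho K^{4/3})$ whenever $\varepsilon\le\rho^{2+\eta}$.*

**PROOF.** Bound (1.1) settles the cases where $K$ is bounded or $\rho$ is bounded away from zero. Also, $R_n(S,\varepsilon)$ is nonincreasing in $\varepsilon$. Increasing $\varepsilon$ if necessary, we may therefore assume in (i) that $K$ is large and $B$ is below any prescribed constant. In (ii) we may likewise assume that $K$ is large and $KB\le1$. Indeed, the value $K=\rho^{-3/4}$ still corresponds to $\varepsilon\le\rho^{2+\eta}$ when $\rho$ is small.

Let $\beta\in(0,1)$ be a small constant, to be chosen before the threshold on $K$. The constants $C,C_3$ below do not depend on it. Put

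$$b=\beta B/8,\qquad\Lambda=C_2\beta K,\qquad\delta=1/\Lambda,\qquad z_0=-1+\delta,$$

and

$$\sigma(z)=\beta B(1+z)/2,\qquad|z|\le1.$$

We take $K$ large enough that $\delta\le1/100$. The point $\sigma(z)$ lies in the disc of Lemma 4, and $\sigma(z)\ge2b$ for real $z\in[-1/2,1/2]$.

(i) Take $w=B/K$, so that $NwB^2=1$, and let

$$\tau(z,v)=\sigma(z)/2+bv,\qquad|v|\le1.$$

Apply Lemma 3 with $\pi$ the image of Lebesgue measure on $[-1/2,1/2]^2$ under $(\sigma,\tau)$. We may assume $V\le b$.

Consider the two sets

$$\{z\in[-\tfrac12,\tfrac12],\ |v|\le1\},\qquad\{|z|\le1,\ v=i/2\}.$$

On both, $0\le\operatorname{Re}\tau\le\operatorname{Re}\sigma$ and $|\tau|\le B$. Lemma 4 and (4.1) give $|G|\le CVe^{\Lambda\operatorname{Re}(1+z)}$ and $|\theta-1|\le Cb$. For a suitable $C_3$, the function

$$F(z,v)=\frac{e^{-\Lambda(1+z)}\,\Phi(\sigma(z),\tau(z,v))}{C_3b}$$

therefore has modulus at most 1 on both sets. By Lemma 3, for large $K$,

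$$\iint_{[-1/2,1/2]^2}|F|\le\frac{C\varepsilon K}b\le\frac C\beta K^{2/3}e^{-K}\le e^{-K/2}.$$

Apply Lemma 5 first in $v$ and then in $z$, and use Jensen's inequality. This gives

$$\log|F(z_0,i/2)|\le-\frac{c_0^2\delta K}4=-\frac{c_0^2}{4C_2\beta}.$$

For a small universal $\beta$, it follows that $|\Phi|\le b/20$ at this point. There $\operatorname{Im}\tau=b/2$, so (4.1) gives $|\theta-1|\ge b/4$ when $B$ is small. Hence $|G|\ge b/5$. But $\Lambda(1+z_0)=1$, so $|G|\le CV$. Thus $V\ge cB$.

(ii) Take $w=B^2/K^2=1/(NKB)$. The hypothesis on $\varepsilon$ implies

$$1/\rho\le e^{K/(1+\eta)}, \tag{4.3}$$

so $B/w=K^2/B\le e^{3K}$, as required. Put

$$\tau(z)=\sigma(z)-\frac b{1+z+\delta},\qquad\omega=\frac b\delta=\frac{C_2\beta^2}8KB.$$

We take $\beta$ small enough that $\omega\le KB/100\le1/100$.

On the unit disc we have $\operatorname{Re}\tau\le\operatorname{Re}\sigma$, $|\sigma|\le\omega$, $|\tau|\le2\omega$ and $Nw|\tau|\le1$. For real $z\in[-1/2,1/2]$, the pair $(\sigma,\tau)$ lies in $\mathcal T$. Apply Lemma 3 with $\pi$ the image of Lebesgue measure on this segment.

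We may assume $V\le\omega$. By Lemma 4 and (4.1), for a suitable $C_3$ the function

$$F(z)=\frac{e^{-\Lambda(1+z)}\,\Phi(\sigma(z),\tau(z))}{C_3\omega}$$

has modulus at most 1 on the disc. Put $\eta'=\eta/(2+2\eta)$. By Lemma 3 and (4.3), for large $K$,

$$\int_{-1/2}^{1/2}|F|\le\frac{C\varepsilon B}{w\omega}\le\frac{CK}{\beta^2}\,\frac\varepsilon{\rho^2}\le e^{-\eta'K}.$$

Lemma 5 and Jensen's inequality give $\log|F(z_0)|\le-c_0\eta'/(C_2\beta)$. Choosing $\beta$ small in terms of $\eta$, we get $|\Phi|\le\omega/20$ at $z_0$.

At that point $\sigma=4\delta^2\omega$ and $\tau=\sigma-\omega/2$. Since $B\le1/K$ is small, (4.1) gives $|\theta-1|\ge\omega/4$. Therefore $\omega/5\le|G|\le CV$, that is, $V\ge c_\eta KB$. □

Theorems 2 and 3 prove (1.3) and (1.4), and have the following consequences.

**COROLLARY 1.** *Assume $S\ge1.3$, $N\ge39$ and $0<\varepsilon\le\rho$.*

(i) *With constants depending only on $r$, $R_n(S,N^{-r})$ is of order $N^{-1/3}\log^{1/3}N$ for $1/3<r<2/3$, and of order $N^{-1/3}\log^{4/3}N$ for $r>2/3$.*

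(ii) *As $N\to\infty$, $R_n(S,\varepsilon)=O(\rho)$ if and only if $\rho/\varepsilon$ stays bounded.*

(iii) *As $N\to\infty$, $R_n(S,\varepsilon)\to0$ if and only if $\log(1/\varepsilon)=o(N^{1/4})$.*

**PROOF.** In (i), $K\asymp\log N$, and bounded $N$ is covered by (1.1) and Theorem 2. Claim (ii) follows from Theorems 2 and 3(i).

The condition in (iii) is equivalent to $\rho K^{4/3}\to0$, so it is sufficient by Theorem 2. If $\rho K^{4/3}$ stays away from zero along a subsequence, then eventually $\varepsilon\le\rho^3$ along it, and Theorem 3(ii) applies with $\eta=1$. □

## 5. Concluding remarks

— The threshold $\rho^2$ can be read from the construction. A bias $\varepsilon$ calls for a window containing about $N\varepsilon$ observations. Up to logarithms, the correction uses powers $\theta^t$ with $|t|$ as large as $1/\rho$. It can use negative powers of that size when $N\varepsilon$ exceeds $1/\rho$, that is, when $\varepsilon$ exceeds $\rho^2$. With positive powers alone, Markov's inequality replaces Bernstein's and a factor $K$ is lost. Theorem 3(ii) shows that no other method avoids this loss.

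— The lower bounds apply to all estimators, including the pooled and adaptive histograms of Birgé (1987b) and Grenander's estimator. The estimators of Section 3 serve to show that these bounds are sharp and are not meant for practice. They may be negative, and Theorem 1 shows that a very small bias makes their integrated standard deviation much larger than their risk. We make no claim that the upper bounds can be attained by nonnegative estimators.

— We have not determined the order of the risk inside the transition zone, where $\varepsilon=\rho^{2+o(1)}$ and $\varepsilon<\rho^2\log(1/\rho)$. This zone includes $r=2/3$. There our results place the risk between $c\rho K^{1/3}$ and $C\rho K^{4/3}$.
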